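\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\G}{\mathcal G}
\newcommand{\bi}{\mathbf i}

\title{The Sharp Moment Condition for the Fuss--Catalan Norm of
$n^{\beta}$-th Powers of i.i.d.\ Random Matrices, $0<\beta<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_n=n^{-1/2}W_n$, where $W_n$ is $n\times n$ with i.i.d.\ real or complex
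entries of mean zero and variance one, and let $\gamma_k^2=(k+1)^{k+1}/k^k$.
For fixed $k$ and a finite fourth moment, Xiang, Chen and Zhang proved that
$\|X_n^k\|$ and the norm of a product of $k$ independent copies of $X_n$ both
tend to $\gamma_k$. We determine how far the moment assumption can be lowered
for powers with $k\sim n^\beta$, $0<\beta<1/2$. A finite $q$-th moment
guarantees $\|X_n^k\|/\gamma_k\to1$ in probability if and only if
\[
  q\ge\frac4{1+\beta}.
\]
This threshold decreases from $4$ to $8/3$. For power tails with the critical
exponent we find the random limit of the ratio. Independent products need
strictly more moments: for every such $\beta$ we give an entry law for which the
ratio tends to one for the power and to infinity for the independent product,
both in probability. As a corollary, any finite moment of order above $8/3$
bounds the spectral radius by $1+n^{-1/2+\delta}$ with high probability, for
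every $\delta>0$. The proof combines a defect enumeration that is uniform in $k$
with a flow decomposition of the edge multiplicities.
\end{abstract}

\section{Introduction}

The fourth moment is the classical dividing line for the operator norm of a
random matrix with i.i.d.\ entries. Without it the normalized norm is almost
surely unbounded \cite{bsy}, and for power tails of index below four the norm is
governed by the largest entry \cite{abp}. One might expect high powers to be
still more sensitive to large entries, since a power can use the same entry many
times. We show that, for exponents $n^\beta$ with $0<\beta<1/2$, they are less
sensitive, and we find exactly by how much.

Throughout, $w$ is a real or complex random variable with
\[
  \E w=0,\qquad \E|w|^2=1 .
\]
The matrix $W_n=(w_{ij})_{1\le i,j\le n}$ consists of independent copies of $w$,
$X_n=n^{-1/2}W_n$, and $\|\cdot\|$ is the operator norm. The law of $w$ does not
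depend on $n$ and need not be symmetric.

\subsection{Fuss--Catalan numbers and the edge function}

The Fuss--Catalan numbers and their edge constant are
\[
  F_{k,m}=\frac1{km+1}\binom{(k+1)m}{m},\qquad
  \gamma_k=\sqrt{\frac{(k+1)^{k+1}}{k^k}} .
\]
The number $\gamma_k$ is the norm of the $k$-th power of a circular element
\cite{larsen,oravecz}. Xiang, Chen and Zhang \cite{xcz} proved that, for fixed
$k$ and $\E|w|^4<\infty$, it is the almost sure limit of both $\|X_n^k\|$ and
the norm of a product of $k$ independent copies of $X_n$. As $k\to\infty$ with
$m\ge1$ fixed,
\begin{equation}\label{eq:FC}
  \gamma_k^2\sim\ee k,\qquad F_{k,m}\sim\frac{m^{m-1}}{m!}\,k^{m-1}.
\end{equation}
The effect of a large entry will be described by the continuous nondecreasing
function
\[
  \Psi(u)=\begin{cases}\ee,&0\le u\le1,\\ u\,\ee^{1/u},&u\ge1,\end{cases}
\]
which is strictly increasing on $[1,\infty)$.

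\subsection{The Main Results}

\begin{theorem}[Growing powers]\label{thm:main}
Fix $0<\beta<1/2$, let $k=k_n\sim n^\beta$ be integers, and put
$p=4/(1+\beta)$. Assume that
\begin{equation}\label{eq:weak}
  \sup_{t>0}\,t^p\Prob(|w|>t)<\infty,
\end{equation}
and let $U_n=\max_{i,j\le n}|w_{ij}|^2/(nk)$. Then
\[
  \frac{\|X_n^k\|^2}{k}-\Psi(U_n)\to0\qquad\text{in probability.}
\]
\end{theorem}

This gives the weaker moment condition together with the examples showing that
it cannot be lowered.

\begin{corollary}[Sharp moment condition]\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|X_n^k\|/\gamma_k\to1$ in probability if and only if
  $t^p\Prob(|w|>t)\to0$ as $t\to\infty$.
\item If $t^p\Prob(|w|>t)\to\lambda\in(0,\infty)$, then $\|X_n^k\|/\gamma_k$
  converges in distribution to $\sqrt{\Psi(U)/\ee}$, where
  $\Prob(U\le u)=\exp(-\lambda u^{-p/2})$. The limit exceeds one with
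  probability $1-\ee^{-\lambda}$.
\end{enumerate}
Consequently, for $0<\beta<1/2$ and $k\sim n^\beta$, the convergence in
\textup{(i)} holds for every centered law of variance one with
$\E|w|^q<\infty$ if and only if $q\ge4/(1+\beta)$.
\end{corollary}

No moment condition suffices for $\beta>1/2$. For standard complex Gaussian
entries the spectral radius is
$\rho(X_n)=1+(1+o_{\Prob}(1))\sqrt{\log n/(4n)}$ \cite{rider}, and hence
$\|X_n^k\|/\gamma_k\ge\rho(X_n)^k/\gamma_k\to\infty$ in probability.

The next result shows that the agreement between powers and independent
products does not survive this extension, and that it is the independent
product that fails. The \emph{symmetric Pareto law} of index $\alpha>2$ is the
symmetric real law with $\Prob(|w|>t)=(t_0/t)^\alpha$ for
$t\ge t_0=\sqrt{1-2/\alpha}$. It has variance one.

\begin{theorem}[Independent products]\label{thm:products}
Fix $0<\beta<1/2$ and let $k\sim n^\beta$. Let $w$ be symmetric Pareto with
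index in the nonempty interval
\[
  \max\Bigl\{3,\frac4{1+\beta}\Bigr\}<\alpha<\frac{4+2\beta}{1+\beta},
\]
and let $X_{1,n},\dots,X_{k,n}$ be independent copies of $X_n$. Then, in
probability,
\[
  \frac{\|X_n^k\|}{\gamma_k}\to1,\qquad
  \frac{\|X_{1,n}\cdots X_{k,n}\|}{\gamma_k}\to\infty .
\]
\end{theorem}

\begin{corollary}[Spectral radius]\label{cor:radius}
If $\E|w|^q<\infty$ for some $q>8/3$, then
$\Prob\bigl(\rho(X_n)\le1+n^{-1/2+\delta}\bigr)\to1$ for every $\delta>0$.
\end{corollary}

\subsection{Motivation and Related Work}

Bai and Yin \cite{by} bounded the norms of fixed powers in order to control the
spectral radius. The closest earlier work is \cite{xcz}, which obtains the sharp
constant under the same fourth moment assumption. Its enumeration has constants
that depend on $k$, and its truncation makes all entries of $X_n$ tend to zero.
In Theorem~\ref{thm:main}, both $k$ and the largest entry of $X_n$ can be
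positive powers of $n$.

Here is a heuristic for the exponent. An entry of size $\theta$ at $(a,b)$
contributes $\theta\sum_jX_n^je_ae_b^*X_n^{k-1-j}$ to first order. The $k$ terms
have nearly orthogonal ranges and nearly orthogonal row spaces, so the sum has
norm about $\theta$. This is to be compared with $\gamma_k\asymp\sqrt k$. For
tail index $p$ the largest entry has size $n^{2/p-1/2}$, and the two balance at
$p=4/(1+\beta)$. An independent product contains $kn^2$ entries instead of
$n^2$, so its largest entry is larger.

For Wigner matrices with tail index four, Diaconu \cite{diaconu} showed that the
norm converges to a function of a Fr\'echet variable.
Corollary~\ref{cor:sharp}(ii) is an analogue at every index in $(8/3,4)$.
Growing $k$ has been studied for Gaussian entries. Liu, Wang and Wang \cite{lww}
treat the edge of independent products. Seleznova and D\"ornemann \cite{sd}
study singular-value statistics of large powers, such as the Frobenius norm. The
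preprint \cite{goe} compares the edges of powers and products for
$k=(\log n)^{o(1)}$. We know of no published result giving the norm of a growing
power when the fourth moment is infinite.

The spectral radius tends to one in probability under a second moment alone
\cite{bcg}. The rate in Corollary~\ref{cor:radius} was proved by Alt, Erd\H os
and Kr\"uger \cite{aek} assuming all moments. For symmetric entries with a moment
of order above two, Han \cite{han} obtains the bound $1+n^{-c}$ for some small
$c>0$. By \cite{rider}, the exponent $1/2$ cannot be improved.

Several ideas in the proof come from earlier work. We reduce a word to a scheme
with attached trees as in \cite{fs,xcz}, and encode walks as F\"uredi and
Koml\'os do \cite{fk}. The restriction to walks of bounded complexity is inspired
by the tangle-free method \cite{bordenave}. Conditioning on the weights of
cycles goes back to \cite{bcct} and is also used in \cite{han}. The main new
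ingredients are a word count with explicit dependence on $k$
(Proposition~\ref{prop:count}) and a flow inequality for repeated large entries
(Lemma~\ref{lem:weight}).

\subsection{Proof Roadmap and Paper Structure}

Section~\ref{sec:framework} derives the upper bound in Theorem~\ref{thm:main}
from a high-moment estimate, which Section~\ref{sec:moment} proves by counting
words. Section~\ref{sec:lower} uses the same count for the lower bound. The
corollaries are proved in Section~\ref{sec:cor} and Theorem~\ref{thm:products}
in Section~\ref{sec:products}. Section~\ref{sec:end} lists what is left open.
The appendices prove the truncation and counting lemmas.

\section{The Proof Framework of Theorem~\ref{thm:main}}\label{sec:framework}

In Sections~\ref{sec:framework}--\ref{sec:lower} and the appendices we assume
the hypotheses of Theorem~\ref{thm:main}, so $8/3<p<4$. Write $X=X_n$. We regard
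$e\in[n]^2$ as a directed edge, write $x_e$ for the corresponding entry of $X$,
and put $y_e=|x_e|$. The subscript is dropped for a generic entry. Fix $u\ge1$
and set
\[
  \Theta=uk,\qquad\theta=\sqrt\Theta,\qquad M=1+\frac1\Theta,\qquad
  \Lambda_\kappa=\Theta M^{\kappa+1}\quad(1\le\kappa\le k).
\]
Then $\Lambda_\kappa\le2\ee\Theta$ and $\Lambda_k/k\to\Psi(u)$. Constants $C$
may depend on $\beta$, $u$ and the law of $w$, and $n$ is always sufficiently
large. Since $(nk)^{p/2}\sim n^2$, assumption \eqref{eq:weak} gives
\begin{equation}\label{eq:tail}
  \Prob(y>t)\le Cn^{-2}(\sqrt k/t)^p .
\end{equation}
Hence $(U_n)$ is tight, and integration gives
\begin{equation}\label{eq:moments}
  n\E[y^4;\,y\le\theta]\le Ck^2/n,\qquad n\E[y^2;\,y>\theta]\le Ck/n .
\end{equation}

\subsection{Truncation}

We keep the large entries and exclude only certain arrangements of them. To
preserve centering, the excluded event is defined through upper bounds
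$\xi_e\ge y_e$ that reveal little about the small entries.

\begin{lemma}[Envelope]\label{lem:envelope}
There are $c=c(\beta)\in(0,1/10]$ and, on an extended probability space, random
variables $\xi_e\ge y_e$ with the following properties. The pairs $(x_e,\xi_e)$
are i.i.d., and $\xi_e=y_e$ whenever $\xi_e>n^{-1/5}$. With $\eps=n^{-c}$,
\begin{equation}\label{eq:small}
  \max\Bigl\{\Theta^2/n,\ \ n\E\bigl|\E[x\mid\xi]\bigr|,\ \
  n\E[y^3;\,\xi\le\theta],\ \ n\E[\xi^4;\,\xi\le\theta]\Bigr\}\le\eps^{10}.
\end{equation}
\end{lemma}

Below, directed paths and cycles have no repeated vertices, and a loop is a cycle
of length one.

\begin{definition}
For $H\subset[n]^2$, the array $(\xi_e)_{e\in H}$ is \emph{good} if:
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $\xi_e\le\theta$ for every $e\in H$;
\item $\prod\xi_e\le\eps^j$ along every directed cycle of length $j\ge1$ in $H$;
\item $\prod\xi_e\le\theta\eps^j$ along every directed path of length $j\ge2$
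  in $H$;
\item no two edges of $H$ with $\xi_e>\eps\theta$ share a vertex.
\end{enumerate}
Let $\G$ be the event that $(\xi_e)_{e\in[n]^2}$ is good.
\end{definition}

\begin{lemma}[Good event]\label{lem:good}
We have $\Prob(\{U_n\le u\}\setminus\G)\to0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:trunc}. A statement holds
\emph{with high probability on $\G$} if the probability that $\G$ occurs and the
statement fails tends to zero.

\subsection{Reduction to a High Moment Estimate}

Degrees, connectivity and cycle rank of a directed graph refer to the underlying
undirected multigraph, in which $(a,b)$ and $(b,a)$ are different edges when
$a\ne b$. The cycle rank of a connected graph is $|E|-|V|+1$. If a directed walk
uses each edge $e$ exactly $r_e$ times, its \emph{complexity} is the cycle rank
of its graph plus $\sum_e(r_e-2)_+$. One more step raises the complexity by zero
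or one.

Fix $R=\lceil800/c\rceil$. An entry of $X^\kappa$ is a sum over directed walks of
length $\kappa$. Let $A_\kappa$ be the matrix that keeps the walks of complexity
less than $R$. Let $B_\kappa$ keep those whose complexity first reaches $R$ at
the last step. Splitting each walk when its complexity first reaches $R$ gives
\begin{equation}\label{eq:passage}
  X^\kappa=A_\kappa+\sum_{j=1}^\kappa B_jX^{\kappa-j}.
\end{equation}

\begin{theorem}[High-moment estimate]\label{thm:moment}
Uniformly in $1\le\kappa\le k$ and $1\le m\le\log^2n$,
\[
  \E\bigl[\one_\G\Tr(A_\kappa A_\kappa^*)^m\bigr]\le3n\Lambda_\kappa^m,\qquad
  \E\bigl[\one_\G\Tr B_\kappa B_\kappa^*\bigr]\le n^{-6}.
\]
\end{theorem}

\subsection{The Upper Bound in Theorem~\ref{thm:main}}

By Theorem~\ref{thm:moment} with $m=1$,
\[
  \E\Bigl[\one_\G\sum_{\kappa\le k}\|A_\kappa\|^2\Bigr]\le Cnk^2=o(n^2),\qquad
  \E\Bigl[\one_\G\sum_{\kappa\le k}\|B_\kappa\|\Bigr]\le kn^{-3}.
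\]
So, with high probability on $\G$, we have $\max_\kappa\|A_\kappa\|\le n$ and
$\sum_\kappa\|B_\kappa\|\le n^{-2}$. Induction in \eqref{eq:passage} then gives
$\|X^\kappa\|\le2n$ for all $\kappa\le k$. Therefore
\begin{equation}\label{eq:approx}
  \|X^k-A_k\|\le2/n\qquad\text{with high probability on }\G .
\end{equation}
For $\delta>0$ and $m=\lfloor\log^2n\rfloor$, Markov's inequality gives
\[
  \Prob\bigl(\G,\ \|A_k\|^2>(1+\delta)\Lambda_k\bigr)\le3n(1+\delta)^{-m}\to0 .
\]
With Lemma~\ref{lem:good} we conclude that, for all $u\ge1$ and $\delta>0$,
\begin{equation}\label{eq:upper}
  \Prob\bigl(U_n\le u,\ \|X^k\|^2>(\Psi(u)+\delta)k\bigr)\to0 .
\end{equation}

\section{The Proof Framework of Theorem~\ref{thm:moment}}\label{sec:moment}

Fix $1\le\kappa\le k$ and $1\le m\le\log^2n$, and put $L=\kappa m$.

\subsection{The Word Expansion}

A \emph{word with $m$ periods} is a sequence $\bi=(i_0,\dots,i_{2L})$ in $[n]$
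with $i_{2L}=i_0$, whose steps carry the signs $(+^\kappa-^\kappa)^m$. Its
\emph{root} is $i_0$. A plus step from $a$ to $b$ uses the edge $(a,b)$ and has
value $x_{ab}$. A minus step from $a$ to $b$ uses the edge $(b,a)$ and has value
$\overline{x_{ba}}$. Let $x(\bi)$ be the product of the values. The
\emph{level} at time $t$ is the sum of the first $t$ signs, and lies in
$[0,\kappa]$. Times $0$ and $2L$ count as a single visit to the root. A
\emph{class} is a word up to relabeling of its vertices.

Each of the $2m$ runs of equal signs is a directed walk, if minus runs are read
backwards. The word is \emph{tame} if all runs have complexity at most $R$. Both
traces in Theorem~\ref{thm:moment} are sums of $x(\bi)$ over sets of tame words.
A run of complexity at most $R$ enters a given vertex along at most $R+1$
different edges, hence at most $2(R+1)+R$ times. A tame word therefore visits
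each vertex at most
\[
  \Delta:=2m(3R+3)
\]
times. Note that $\Delta\le\Theta$.

Let $\chi$ be the cycle rank of the graph of $\bi$, and let $r_e$ be the number
of steps using $e$. An edge of this graph is \emph{exceptional} if $r_e\ne2$.
Let $H$ be the set of exceptional edges and $f=|H|$. Put
\[
  b_1(\xi)=\bigl|\E[x\mid\xi]\bigr|,\qquad b_r(\xi)=\E[y^r\mid\xi]\quad(r\ge2),
\]
and define
\begin{equation}\label{eq:omega}
  \omega(\bi)=n^f\,\E\Bigl[\one_{\{(\xi_e)_{e\in H}\text{ is good}\}}
  \prod_{e\in H}b_{r_e}(\xi_e)\Bigr].
\end{equation}
To estimate $\E[\one_\G x(\bi)]$, condition on all the $\xi_e$, take absolute
values, and replace $\G$ by goodness on $H$. Each edge of multiplicity two then
integrates to $1/n$. A class with vertex set $V$ has at most $n^{|V|}$ members,
so
\begin{equation}\label{eq:class}
  \sum_{\bi'\text{ in the class of }\bi}\bigl|\E[\one_\G x(\bi')]\bigr|
  \le n^{1-\chi}\omega(\bi).
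\end{equation}
If the label of the root is prescribed, the bound is $n^{-\chi}\omega(\bi)$.

\subsection{Enumeration of the Leading Words and Attached Trees}

A word is \emph{leading} if $\chi=f=0$, that is, if it crosses each edge of a
tree twice. The two crossings have opposite signs, and there are
$F_{\kappa,m}$ leading classes \cite[Lemma~3.3]{xcz}.

In a general word, a vertex other than the root that has degree one and whose
edge has multiplicity two is visited once, between two steps of opposite signs.
Delete the vertex and these steps, and repeat as long as possible. The signed
closed walk that remains is the \emph{core}. It has the same $\chi$ and $H$ as
the word, its steps keep their levels, and it has length zero exactly when the
word is leading. A visit of the core is a \emph{turn} if the steps before and
after it have different signs. A core of positive length starts with a plus and
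ends with a minus, so its visit at time $0$ is a turn. It has at most $2m$
turns.

\begin{lemma}[Attached trees]\label{lem:trees}
The number of classes with a given core, of length $\ell$ and with $T_*$ turns,
is at most
\[
  \Lambda_\kappa^m\,M^{1+\ell/2}\,(\Theta+1)^{-T_*/2}.
\]
In particular $F_{\kappa,m}\le M\Lambda_\kappa^m$. If $\ell>0$, the core visits
the root once, and we count only words that visit it more than once, the bound
can be multiplied by $2/\Theta$.
\end{lemma}

\subsection{Defect Counting}

Consider the core of a non-leading word. A vertex is \emph{regular} if it is not
the root, it has degree two, both its edges have multiplicity two, and neither of
its two visits enters and leaves along the same edge. The other vertices are
\emph{nodes}. The edges of multiplicity two form chains from node to node through
regular vertices, which we call \emph{strands}. The core crosses each strand
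twice, from end to end. Replacing each strand by one edge gives the
\emph{scheme}, on which the core induces a closed walk.

Cut this walk into \emph{moves}. A move is one crossing of a strand, or one
crossing of an exceptional loop, or a maximal string of consecutive steps back
and forth on one exceptional edge that is not a loop. We use the following
parameters:
\begin{itemize}
\item $D$ is the number of moves, and plays the role of the defect;
\item $s$ is the number of strands, and $\bar s=\max\{s,\chi-1\}$;
\item $T$ is the number of turns at nodes;
\item $\iota=1$ if the root has degree one in the core and its edge has
  multiplicity two, and $\iota=0$ otherwise.
\end{itemize}
Every edge of the scheme occurs in a move, so $s,f,\chi\le D\le2L$.

\begin{proposition}[Word count]\label{prop:count}
For each $D\ge1$, the sum over tame non-leading classes with $D$ moves satisfies
\[
  \sum\Theta^{T/2-\bar s}\le\Lambda_\kappa^m(Cm)^{4D}.
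\]
The same bound holds for $\sum\Theta^{T/2-\bar s+\iota}$ if the sum is restricted
to classes that visit the root more than once.
\end{proposition}

For the lower bound we need a variant of $\omega$. Call a word \emph{marked} if
its first edge $e$ has $r_e\ge4$ and $\chi+f\ge2$. For a marked word, define
$\omega'$ by inserting $\one_{\{\xi_e^2\ge k\}}$ in \eqref{eq:omega}.

\begin{lemma}[Weight of a class]\label{lem:weight}
Every non-leading word satisfies
\[
  n^{-\chi}\omega\le\Theta^{T/2-\bar s+\iota-2}\,\eps^{D/42}.
\]
For a marked word, $n^{-\chi}\omega'$ is at most $Ck^2/n$ times the right-hand
side.
\end{lemma}

These two results and Lemma~\ref{lem:trees} are proved in
Appendix~\ref{app:count}.

\subsection{Completing the Moment Estimate}

Since $m\le\log^2n$, we have $(Cm)^4\eps^{1/42}\le\frac12\eps^{1/50}$. Combine
Proposition~\ref{prop:count} with Lemma~\ref{lem:weight} and sum over $D$. For
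every $D_0\ge1$ we obtain
\begin{align}
  \sum_{D\ge D_0}n^{-\chi}\omega
  &\le\Theta^{-1}\Lambda_\kappa^m\eps^{D_0/50},\label{eq:sumA}\\
  \sum_{\text{root revisited}}n^{-\chi}\omega
  &\le\Theta^{-2}\Lambda_\kappa^m\eps^{1/50},\label{eq:sumB}\\
  \sum_{\text{marked}}n^{-\chi}\omega'
  &\le Cn^{-1}\Lambda_\kappa^m\eps^{1/50}.\label{eq:sumC}
\end{align}
All three sums run over tame non-leading classes. In the last we used that marked
words have $\iota=0$.

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Leading classes contribute at most $nF_{\kappa,m}\le2n\Lambda_\kappa^m$ to the
first expectation. By \eqref{eq:class} and \eqref{eq:sumA}, the others contribute
at most $n\Lambda_\kappa^m$.

In a word contributing to $\Tr B_\kappa B_\kappa^*$, the first run has complexity
$R$, so the word is not leading. The cycle rank of this run is at most
$\chi\le D$. Its steps on exceptional edges lie in different moves, because two
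consecutive plus steps can use the same edge only if it is a loop. Hence
$R\le2D$. Now \eqref{eq:class} and \eqref{eq:sumA}, with $m=1$ and $D_0=R/2$,
bound the second expectation by $2\ee n\eps^{R/100}\le n^{-6}$.
\end{proof}

\section{The Lower Bound in Theorem~\ref{thm:main}}\label{sec:lower}

We evaluate diagonal entries of $(A_kA_k^*)^m$ for fixed $m$. Constants in this
section may depend on $m$. The main terms are positive sums of the following
form.

\begin{lemma}[Tree sums]\label{lem:sums}
Fix $K$. Let $\mathcal T$ be an oriented forest with $N\le Kk$ edges, degrees at
most $K$, and one or two components. In each component pin one vertex to a label
in $[n]$, using different labels. Put
\[
  S_{\mathcal T}=\sum_\varphi\prod_{e\in\mathcal T}y_{\varphi(e)}^2,
\]
where $\varphi$ runs over the injective labelings that respect the pins. Then
$\E|S_{\mathcal T}-1|\to0$, uniformly in $\mathcal T$.
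\end{lemma}

\begin{proof}
There are $N$ unpinned vertices and $N^2=o(n)$, so $\E S_{\mathcal T}=1-o(1)$.
Define $S'\le S_{\mathcal T}$ by replacing $y$ with $y\one_{\{y\le\theta\}}$. By
\eqref{eq:moments}, $\E S'\ge(1-Ck/n)^N\E S_{\mathcal T}=1-o(1)$. It remains to
show that $\E S'^2\le1+o(1)$.

Let $Z$ be the number of common edges in the images of two independent uniformly
chosen labelings. By \eqref{eq:moments}, $\E S'^2\le\E(1+Ck^2)^Z$. Expand the
power as a sum over sets of common edges. Such a set is described by a subforest
of $\mathcal T$ together with an embedding of it into $\mathcal T$ that fixes
pinned vertices and sends unpinned vertices to unpinned ones. The two labelings
agree in the prescribed way with probability at most $2/n$ per unpinned vertex.

Consider a component of the subforest with $j$ edges. If it contains a pinned
vertex, it has $j$ unpinned vertices, and there are at most $C^j$ choices for it
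and its embedding. Otherwise it has $j+1$ unpinned vertices, and there are at
most $N^2C^j$ choices. Hence
\[
  \E S'^2\le\exp\Bigl(\bigl(1+2N^2/n\bigr)\sum_{j\ge1}(Ck^2/n)^j\Bigr)=1+o(1).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound and of Theorem~\ref{thm:main}]
Take $\kappa=k$ and write $Y_m(a)=((A_kA_k^*)^m)_{aa}$. This is a sum over words
with root $a$. It includes every such word whose graph is a tree, since the runs
of that word have complexity zero. Reversing a word conjugates its value.

\emph{Step 1: the Fuss--Catalan edge.}
Write $Y_m(1)=Y^0+Y^1$, where $Y^0$ collects the leading words. It is a sum of
$F_{k,m}$ tree sums with degrees at most $4m$. By Lemma~\ref{lem:sums},
$Y^0/F_{k,m}\to1$ in $L^1$.

Next, $|Y^1|^2$ is a sum over concatenations of two non-leading words. Such a
concatenation has $2m$ periods and revisits the root. It is not leading, because
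a closed walk on a tree uses every edge an even number of times. By
\eqref{eq:sumB} and \eqref{eq:FC},
\[
  \E[\one_\G|Y^1|^2]\le\Theta^{-2}\Lambda_k^{2m}\eps^{1/50}
  =o(k^{2m-2})=o(F_{k,m}^2).
\]
Moreover $\|A_k\|^2Y_m(1)\ge Y_{m+1}(1)$ and
$F_{k,m+1}/(kF_{k,m})\to(1+1/m)^{m-1}$. Taking $m$ large and using
\eqref{eq:approx}, we get, for every $\delta>0$,
\begin{equation}\label{eq:bulk}
  \|X^k\|^2\ge(\ee-\delta)k\qquad\text{with high probability on }\G .
\end{equation}

\emph{Step 2: the words near a large entry.}
Let $e=(a,b)$ with $a\ne b$. Call a word with root $a$ \emph{$e$-leading} if its
graph together with $e$ is a tree in which all edges other than $e$ have
multiplicity two. Write $Y_m(a)=Y^0(e)+Y^1(e)$, where $Y^0(e)$ collects these
words. We claim that
\begin{equation}\label{eq:planted}
  \sum_e\E\bigl[\one_\G\one_{\{y_e^2\ge k\}}|Y^1(e)|^2\bigr]=o(k^{2m}).
\end{equation}
Expand the square into concatenations as before. In front of each concatenation
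put two more periods, each of which goes along $e$, continues through $k-1$ new
vertices, and returns the same way. The resulting word is tame and has $2m+2$
periods. It is marked, since $\chi=0$ and $f=1$ would make both original words
$e$-leading. Its class determines the edge $e$ and the two words up to
simultaneous relabeling.

The added periods do not change the cycle rank of the graph with $e$ included.
They raise $r_e$ by four, and the edges through the new vertices have
multiplicity two. On the event $\{y_e^2\ge k\}=\{\xi_e^2\ge k\}$ we have
$y_e=\xi_e$ and $y_e^r\le k^{-2}y_e^{r+4}$. The argument for \eqref{eq:class}
therefore bounds the contribution of each class to \eqref{eq:planted} by
$k^{-2}n^{1-\chi}\omega'$, evaluated at the marked word. By \eqref{eq:sumC}, the
total is at most $Ck^{-2}\Lambda_k^{2m+2}\eps^{1/50}$. This proves
\eqref{eq:planted}.

Each class of $e$-leading words contributes $y_e^{r_e}S_{\mathcal T}$ to
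$Y^0(e)$. Here $\mathcal T$ is its tree with $e$ removed and $a,b$ pinned, so
$S_{\mathcal T}$ is independent of $x_e$. Let $\mu_m(y_e^2)$ be the sum of
$y_e^{r_e}$ over these classes. By Lemma~\ref{lem:sums}, and because
$\sum_e\Prob(y_e^2\ge k)=O(1)$,
\begin{equation}\label{eq:plantedmain}
  \sum_e\E\Bigl[\one_{\{y_e^2\ge k\}}
  \Bigl|\frac{Y^0(e)}{\mu_m(y_e^2)}-1\Bigr|\Bigr]\to0 .
\end{equation}

\emph{Step 3: the outlier.}
Put $\mathcal F(t)=\sum_{m\ge0}F_{k,m}t^m$. In a word on a tree, all visits to
the root occur at level zero. A leading class is thus a sequence of excursions
from the root, and a single excursion has generating function $1-1/\mathcal F$.
An $e$-leading class is the same as a leading class with a chosen subset of
excursions, whose first edges are all identified with $e$. Hence
\[
  \sum_{m\ge0}\mu_m(v)t^m=\frac1{1-(1+v)(1-1/\mathcal F(t))}.
\]
By \eqref{eq:FC}, $k(1-1/\mathcal F(z/k))$ converges coefficientwise to the tree
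function $J(z)=\sum_{m\ge1}m^{m-1}z^m/m!$. For fixed $\tau>1$ it follows that
\[
  k^{-m}\mu_m(\tau k)\to a_m:=[z^m]\frac1{1-\tau J(z)}.
\]
The function $J$ satisfies $J=z\ee^J$ and increases from $0$ to $1$ on
$[0,1/\ee]$. It equals $1/\tau$ at $z=1/\Psi(\tau)$, so
$\limsup_ma_m^{1/m}=\Psi(\tau)$. Given $\delta>0$, fix $m$ with
$a_m^{1/m}>\Psi(\tau)-\delta$.

On $\G\cap\{U_n\ge\tau\}$ some edge $e=(a,b)$ has $y_e^2\ge\tau k$, and $a\ne b$
by (G2). The polynomial $\mu_m$ is increasing, and $\|A_k\|^{2m}\ge Y_m(a)$. So
\eqref{eq:planted}, \eqref{eq:plantedmain} and \eqref{eq:approx} give
\begin{equation}\label{eq:outlier}
  \Prob\bigl(\G,\ U_n\ge\tau,\ \|X^k\|^2<(\Psi(\tau)-\delta)k\bigr)\to0 .
\end{equation}

\emph{Step 4: conclusion.}
By tightness and Lemma~\ref{lem:good}, $\limsup_n\Prob(\G^c)\to0$ as
$u\to\infty$. We can therefore remove $\G$ from \eqref{eq:bulk} and
\eqref{eq:outlier}. Apply these two bounds and \eqref{eq:upper} at the points of
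a fine finite grid in a long interval $[1,u_0]$. Tightness of $U_n$ and
continuity of $\Psi$ give the theorem.
\end{proof}

\section{The Proofs of Corollaries~\ref{cor:sharp} and~\ref{cor:radius}}
\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Recall that $(nk)^{p/2}\sim n^2$ and $\gamma_k^2\sim\ee k$. If
$t^p\Prob(|w|>t)\to\lambda\in[0,\infty)$, then for every $u>0$,
\[
  \Prob(U_n\le u)=\bigl(1-\Prob(|w|>\sqrt{unk})\bigr)^{n^2}
  \to\exp(-\lambda u^{-p/2}).
\]
Theorem~\ref{thm:main} gives (ii) and the sufficiency in (i).

Suppose instead that $t_j^p\Prob(|w|>t_j)\ge\lambda>0$ for some $t_j\to\infty$.
Let $n_j$ be the largest $n$ with $2nk_n\le t_j^2$. Then
$n_j^2\sim2^{-p/2}t_j^p$, so $\Prob(U_{n_j}\ge2)$ stays bounded away from zero.
As $\Psi(2)>\ee$, the ratio does not tend to one in probability.

Finally, if $q\ge p$, then $\E|w|^q<\infty$ implies $t^p\Prob(|w|>t)\to0$. If
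$q<p$, the symmetric Pareto law of index $p$ has a finite $q$-th moment and falls
under (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Choose $\beta\in(0,1/2)$ with $\beta>1/2-\delta$ and $4/(1+\beta)\le q$, and let
$k=\lceil n^\beta\rceil$. By Corollary~\ref{cor:sharp}, with probability tending
to one,
\[
  \rho(X_n)\le\|X_n^k\|^{1/k}\le(2\gamma_k)^{1/k}=1+O(n^{-\beta}\log n).\qedhere
\]
\end{proof}

\section{The Proof of Theorem~\ref{thm:products}}\label{sec:products}

\begin{proof}
The assertion about $X_n^k$ follows from Corollary~\ref{cor:sharp}. For the
product write $X_j=X_{j,n}$ and $P=X_1\cdots X_k$. We use the von Bahr--Esseen
inequality \cite{vbe}: martingale differences $d_j$ satisfy
$\E|\sum d_j|^{3/2}\le2\sum\E|d_j|^{3/2}$.

The sequence $Z_j=\|X_j\cdots X_1e_1\|^2$ is a martingale with $Z_0=1$. Given the
past, $Z_{j+1}/Z_j$ is an average of $n$ independent copies of
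$|\sum_lv_lw_{1l}|^2$ for a unit vector $v$. These have mean one. Since
$\alpha>3$, their moments of order $3/2$ are bounded uniformly in $v$, by the
Marcinkiewicz--Zygmund inequality. Hence the conditional expectation of
$|Z_{j+1}/Z_j-1|^{3/2}$ is at most $Cn^{-1/2}$. Stop the martingale at its first
exit time $\nu$ from $[1/2,3/2]$. Then
$\E|Z_{k\wedge\nu}-1|^{3/2}\le Ckn^{-1/2}\to0$, and so
\begin{equation}\label{eq:vector}
  \Prob\Bigl(\min_{j\le k}Z_j<1/2\Bigr)\to0 .
\end{equation}

Put $\ell_n=(kn^2)^{1/\alpha}n^{-1/2}$. The upper bound on $\alpha$ gives
$\ell_n/\sqrt k\to\infty$. Fix $\lambda>0$ and call an entry of $X_1,\dots,X_k$
\emph{big} if its modulus exceeds $\lambda\ell_n$. The expected number of big
entries is $N_\lambda=(t_0/\lambda)^\alpha$, and the probability that there are
none is at most $\ee^{-N_\lambda}$.

Let $x$ be the $(a,b)$ entry of $X_j$. Then
\[
  P=P_0+x\,gh^{\mathsf T},\qquad g=X_1\cdots X_{j-1}e_a,\qquad
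  h^{\mathsf T}=e_b^{\mathsf T}X_{j+1}\cdots X_k,
\]
where $(P_0,g,h)$ is independent of $x$. By \eqref{eq:vector},
$\|g\|\|h\|\ge1/2$ with probability $1-o(1)$, uniformly in $j,a,b$. In that case,
for fixed $K$, the values of $x$ with $\|P\|\le K\sqrt k$ lie in an interval of
length $4K\sqrt k$. Given that $x$ is big, its density is at most
$\alpha/(\lambda\ell_n)$. Thus
$\Prob(\|P\|\le K\sqrt k\mid x\text{ is big})=o(1)$ uniformly. A union bound over
the entries gives
\[
  \Prob(\|P\|\le K\sqrt k)\le\ee^{-N_\lambda}+N_\lambda\,o(1).
\]
Let $n\to\infty$ and then $\lambda\downarrow0$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

For $k\sim n^\beta$ with $0<\beta<1/2$, the moment that guarantees the
Fuss--Catalan norm of $X_n^k$ in probability is exactly $4/(1+\beta)$. By
Theorem~\ref{thm:products}, independent products need at least
$(4+2\beta)/(1+\beta)$ moments. We have not proved that this second exponent is
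sufficient. We also do not treat $\beta=1/2$ or almost sure convergence. For an
individual law, the necessity in Corollary~\ref{cor:sharp}(i) is proved only
under \eqref{eq:weak}.

\appendix

\section{Auxiliary Proofs for the Truncation}\label{app:trunc}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $V\subset\mathbb C$ be the real linear span of the support of $w$. For each
unit vector $v\in V$, the variable $\langle v,w\rangle$ is centered and not
almost surely zero. By compactness there is $K$ such that
$\E[\langle v,w\rangle_+;\,|w|\le K]$ is bounded below by a positive constant,
uniformly in $v$. This expectation is the support function of the convex set
\[
  \bigl\{\E[g(w)w]:\ 0\le g\le\one_{\{|\cdot|\le K\}}\bigr\},
\]
which therefore contains a neighborhood of $0$ in $V$.

The vector $v_n=\E[w;\,n^{-1/3}<y\le n^{-1/5}]$ lies in $V$, and
$|v_n|\le Cn^{-(p-1)/6}\le Cn^{-5/18}$. By scaling, there is a function $g_n$
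supported on $\{|\cdot|\le K\}$ with $0\le g_n\le Cn^{-5/18}$ and
$\E[g_n(w)w]=-v_n$. Let $\zeta$ be uniform on $[0,1]$ and independent of $w$, and
put
\[
  \mathcal M=\{n^{-1/3}<y\le n^{-1/5}\}\cup\{\zeta<g_n(w)\}.
\]
The union is disjoint, $\E[x;\mathcal M]=0$, and
$\Prob(\mathcal M)\le Cn^{-5/18}$. Set $\xi=y$ if $y>n^{-1/5}$, set
$\xi=n^{-1/5}$ on $\mathcal M$, and set $\xi=n^{-1/3}$ otherwise. Do this
independently for each entry. Then $\xi\ge y$. Since $\E x=0$,
\[
  n\E\bigl|\E[x\mid\xi]\bigr|\le2n\E[y;\,y>n^{-1/5}]
  \le Cn^{1-p/2+(p-1)/5}=Cn^{(8-3p)/10}.
\]
By \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\[
  n\E[\xi^4;\,\xi\le\theta]\le n^{-1/3}+Cn^{1/5-5/18}+Ck^2/n,\qquad
  n\E[y^3;\,\xi\le\theta]\le Ck/\sqrt n .
\]
As $p>8/3$ and $\beta<1/2$, these bounds and $\Theta^2/n$ decay as powers of $n$.
This gives \eqref{eq:small} for small $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
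The event $\{U_n\le u\}$ is (G1). We bound the probability that it holds while
another condition fails. For (G2), Markov's inequality for fourth powers and
\eqref{eq:small} give the bound $\sum_{j\ge1}\eps^{10j}\eps^{-4j}=o(1)$.

A path violating (G3) has an edge with $\xi_e>\eps>n^{-1/5}$, and there
$\xi_e=y_e$. Use \eqref{eq:moments} for this edge and \eqref{eq:small} for the
others. The probability is at most
\[
  \sum_{j\ge2}j\,n^{j+1}\,\frac{Ck^2}{n^2}\Bigl(\frac{\eps^{10}}n\Bigr)^{j-1}
  \theta^{-4}\eps^{-4j}\le C\sum_{j\ge2}j\,\eps^{6j-10}=o(1).
\]
By \eqref{eq:tail}, (G4) fails with probability at most
$Cn^3(n^{-2}\eps^{-4})^2=Cn^{8c-1}=o(1)$.
\end{proof}

\section{Proofs for the Word Enumeration and Defect Counting}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:trees}]
Put $\eta=(\Theta+1)^{-1/\kappa}$ and $z=\eta/M$. Then
\[
  zM=\eta,\qquad M\eta^\kappa=M-1,\qquad z^{-\kappa}=\Lambda_\kappa .
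\]
The \emph{phase} of a time is its residue modulo $2\kappa$. The phases at level
$h$ are $h$ and $-h$, which coincide for $h=0$ and $h=\kappa$. A \emph{contour}
is a closed signed walk, possibly empty, that crosses each edge of a tree twice.
For phases $a,b$ at the same level, let $G(a,b)$ be the sum of
$z^{\text{length}/2}$ over the contours, up to relabeling, whose signs follow the
periodic pattern from phase $a$ to phase $b$. We claim that
\begin{equation}\label{eq:G}
\begin{gathered}
  G(a,a)\le M,\qquad G(h,-h)\le M\eta^{\kappa-h}\quad(1\le h\le\kappa),\\
  G(-h,h)\le M\eta^h\quad(0\le h<\kappa).
\end{gathered}
\end{equation}
Splitting a contour at its first return gives, for $b=\pm h$,
\begin{align*}
  G(h,b)&=\one_{\{b=h\}}+z\,G(h+1,-h-1)\,G(-h,b)&&(0\le h<\kappa),\\
  G(-h,b)&=\one_{\{b=-h\}}+z\,G(-h+1,h-1)\,G(h,b)&&(0<h\le\kappa),
\end{align*}
where phases are compared modulo $2\kappa$. The right-hand sides of \eqref{eq:G}
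satisfy these equations, because $zM=\eta$ and $1+M\eta^\kappa=M$. Induction on
the maximal length of the contours proves \eqref{eq:G}.

A word is obtained from its core by inserting a contour on new vertices at each
of the $\ell+1$ positions before, between and after the steps. The phase of a
core step is determined by its sign and level. By \eqref{eq:G}, the insertion has
total weight at most $M\eta^{\kappa-h}$ at a local maximum of level $h$, at most
$M\eta^h$ at a local minimum of level $h$, and at most $M$ elsewhere. There are
$T_*/2$ maxima. The sum of their levels minus the sum of the levels of the minima
is $\ell/2$. So the number of classes, multiplied by
$z^{\kappa m}=\Lambda_\kappa^{-m}$, is at most
\[
  z^{\ell/2}M^{\ell+1}\eta^{\kappa T_*/2-\ell/2}
  =M^{1+\ell/2}(\Theta+1)^{-T_*/2}.
\]
In the last case of the lemma, the first and last contours are not both empty.
Their joint weight is then at most $M^2-1\le2M^2/\Theta$ instead of $M^2$.
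\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
A core is determined, up to relabeling, by its walk on the scheme, with the
exceptional edges oriented, and by the signs along the first crossing of each
strand.

\emph{The walk on the scheme.}
A move leaves the current node along one of at most $2\Delta$ half-edges already
seen, or along a new edge. A new edge is a strand, an outgoing exceptional edge
or an incoming one, and it ends at a new or an old node. Exactly $\chi$ new edges
end at an old node, with at most $D$ choices each. A move has at most $2\Delta$
steps on the scheme. For given $D$ and $\chi$ there are thus at most
$(Cm)^{2D}D^\chi$ such walks.

\emph{The strands.}
Suppose the strands have lengths $\ell_1,\dots,\ell_s$, and their first crossings
have $t_1,\dots,t_s$ sign changes. Both crossings of a strand turn at the same
regular vertices. Hence
\[
  \ell=2\sum_i\ell_i+\sum_{e\in H}r_e,\qquad T_*=T+2\sum_it_i .
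\]
Also $\sum_{e\in H}r_e\le2\Delta D$ and $M^{\Delta D}\le\ee^D$. By
Lemma~\ref{lem:trees}, the sum of $\Theta^{T/2}$ over the classes with a given
core is at most
\begin{equation}\label{eq:core}
  2\ee^D\Lambda_\kappa^m\prod_{i=1}^sM_0^{\ell_i}(\kappa+1)^{-t_i},\qquad
  M_0:=1+\frac1\kappa,
\end{equation}
where we used $\Theta\ge\kappa$.

Give a sign sequence of length $l$ with $t$ changes the weight
$M_0^l(\kappa+1)^{-t}$. Consider sequences that start at a given level and stay
in $[0,\kappa]$. Suppose a monotone piece starts at distance $a$ from the
endpoint of $[0,\kappa]$ towards which it moves, and has length $j\le a$. For the
next piece this distance is $\kappa-a+j$. We have the telescoping identity
\[
  \sum_{j=1}^aM_0^j\,\frac{\kappa-a+j}{\kappa+1}
  =\sum_{j=1}^a\bigl(M_0^{j-1}(a-j+1)-M_0^j(a-j)\bigr)=a,
\]
and also $\sum_{j=1}^aM_0^j\le\ee a$. By induction on $t$, the sequences with a
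given first sign, initial distance $a$ and exactly $t$ changes have total weight
at most $\ee a$. The sequences with a prescribed first piece and at most $2m$
changes therefore have total weight at most $\ee(1+2\ee m)$.

Order the strands by their first crossings. The starting level of each is
determined by the walk on the scheme and the signs on the earlier strands, so we
can sum over the strands from the last to the first. The lengths of their first
pieces are positive integers with sum at most $L$. These lengths and the first
signs can be chosen in at most $2^s\binom Ls$ ways. For a given walk on the
scheme, the products in \eqref{eq:core} thus sum to at most $\binom Ls(Cm)^s$.

\emph{Summation.}
Since $D^s/s!\le\ee^D$ and $D\le2L\le2m\Theta$,
\[
  D^\chi\binom Ls\le\ee^DL^sD^{\chi-s}\le D\ee^D(2L)^{\bar s}
  \le D\ee^D(2m)^D\,\Theta^{\bar s}.
\]
The middle inequality uses $D^{\chi-s}\le D$ if $s\ge\chi-1$, and
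$D^{\chi-s}\le D(2L)^{\chi-1-s}$ otherwise. Multiplying the bounds and summing
over $\chi\le D$ proves the first assertion. If $\iota=1$, the core visits the
root once. The factor $2/\Theta$ in Lemma~\ref{lem:trees} then gives the second
assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
We work in the core. For a function $\phi$ on its edges, let $\partial\phi(a)$ be
the sum of $\phi$ over the edges leaving $a$ minus the sum over those entering
$a$.

\emph{Step 1: flows on a good array.}
A nonnegative integer function $\phi$ supported on $H$ is a sum of directed
cycles and of $\frac12\|\partial\phi\|_1$ directed paths. Suppose that
$(\xi_e)_{e\in H}$ is good, and let $Q=\{e\in H:\xi_e>\eps\theta\}$. By (G2) and
(G4), $Q$ is a \emph{matching}, meaning a set of vertex-disjoint edges without
loops. Applying (G1)--(G3) to the paths and cycles gives
\begin{equation}\label{eq:flow}
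  \prod_{e\in H}\xi_e^{\phi_e}
  \le\theta^{\|\partial\phi\|_1/2}\,\eps^{\phi(H\setminus Q)},\qquad
  \phi(H\setminus Q):=\sum_{e\in H\setminus Q}\phi_e .
\end{equation}

\emph{Step 2: two local inequalities.}
Put $\phi^{(j)}_e=(r_e-j)_+$ for $j=2,4$. At a node $a$, let $d$ be the number of
half-edges of multiplicity two, $g$ the number of exceptional half-edges, and
$T_a$ the number of turns. Let $\iota_a=\iota$ at the root and $\iota_a=0$
elsewhere. We claim that
\begin{align}
  \tfrac12|\partial\phi^{(4)}(a)|&\le T_a+d+2g-4+2\iota_a,\label{eq:local4}\\
  \tfrac12|\partial\phi^{(2)}(a)|&\le T_a+d+g-2 .\label{eq:local2}
\end{align}
A visit that is not a turn uses one incoming and one outgoing half-edge, while a
turn uses the same kind twice. Hence $|\partial r(a)|\le2T_a$.

Suppose that $\partial\phi^{(4)}(a)>0$; the negative case is symmetric. Then some
outgoing edge has $r_e>4$. Writing $\phi^{(4)}=r-\min(r,4)$, we get
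\[
  \partial\phi^{(4)}(a)\le2T_a-4+2d+4(g-1),
\]
which implies \eqref{eq:local4}. If $\partial\phi^{(4)}(a)=0$, we must check that
$T_a+d+2g+2\iota_a\ge4$.
\begin{itemize}
\item If $g\ge2$ or $d\ge4$, this is clear.
\item Let $g=1$. The multiplicities at $a$ add up to twice the number of visits,
  so the exceptional one is even and at least four. Then
  $2T_a\ge|\partial r(a)|\ge4-2d$, as required.
\item Let $g=0$. There are $d$ visits. Incoming half-edges are used an even
  number of times, so the number of visits that are not turns is even. Thus
  $T_a\equiv d\pmod2$, which settles $d=3$. If $d=2$, then $a$ is the root or
  some visit enters and leaves along the same edge. Either way $T_a\ge1$, so
  $T_a=2$. If $d=1$, then $a$ is the root and $T_a=\iota_a=1$.
\end{itemize}
In the same way, $\partial\phi^{(2)}(a)\ne0$ implies
$|\partial\phi^{(2)}(a)|\le2T_a-2+2(d+g-1)$. The right-hand side of
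\eqref{eq:local2} is always nonnegative, because a node of degree one has a turn.
This proves the claim.

Let $N$ be the number of nodes, so that $s+f-N=\chi-1$. Summing over the nodes
gives
\begin{equation}\label{eq:global}
  \theta^{\|\partial\phi^{(4)}\|_1/2}\le\Theta^{T/2-s+2\chi-2+\iota},\qquad
  \theta^{\|\partial\phi^{(2)}\|_1/2}\le\Theta^{T/2+\chi-1}.
\end{equation}

\emph{Step 3: the number of moves.}
A node of degree at most two is the root, or an endpoint of an exceptional edge,
or a vertex of degree two at which both visits enter and leave along the same
edge. If we split every vertex of the last kind into two leaves, the walk still
covers the graph, so the graph stays connected. There are therefore at most
$\chi$ of them. Hence
\[
  2\chi-2=\sum_{\text{nodes}}(\deg-2)\ge N-2(1+2f+\chi).
\]
This gives $N\le4\chi+4f$ and $s\le5\chi+3f$. For any matching $Q\subset H$, two
moves on $Q$ are never consecutive, and so
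\begin{equation}\label{eq:D}
  D\le4s+2\sum_{e\in H\setminus Q}r_e+1 .
\end{equation}

\emph{Step 4: conclusion.}
Take $j=4$ if $s\ge\chi$, and $j=2$ if $s<\chi$. Put $\phi=\phi^{(j)}$. In both
cases \eqref{eq:global} gives
$\theta^{\|\partial\phi\|_1/2}\le\Theta^{T/2-\bar s+2\chi-2+\iota}$. In
\eqref{eq:omega} use $b_{r_e}(\xi_e)\le\xi_e^{\phi_e}b_{\min(r_e,j)}(\xi_e)$, and
then \eqref{eq:flow}. Let $Q$ now be a matching in $H$ that minimizes
$\phi(H\setminus Q)$. Since $\Theta^2/n\le\eps$, we obtain
\begin{equation}\label{eq:final}
  n^{-\chi}\omega\le\Theta^{T/2-\bar s+\iota-2}\,\eps^{\chi+\phi(H\setminus Q)}
  \prod_{e\in H}n\E\bigl[b_{\min(r_e,j)}(\xi);\,\xi\le\theta\bigr].
\end{equation}

If $j=4$, each factor of the product is at most $\eps$, by \eqref{eq:small}. The
total exponent of $\eps$ is then $\Gamma=\chi+f+\phi(H\setminus Q)\ge1$. From
\eqref{eq:D}, $s\le5\chi+3f$ and $r_e\le4+\phi_e$, we get $D\le21\Gamma$.

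If $j=2$, the factor is at most $\eps$ when $r_e=1$ and at most $1$ otherwise.
The exponent is then $\Gamma=\chi+\#\{e:r_e=1\}+\phi(H\setminus Q)\ge1$. From
\eqref{eq:D}, $s<\chi$, and $r_e\le3\phi_e$ for $r_e\ge3$, we get $D\le7\Gamma$.
This proves the bound for $\omega$.

For a marked word with first edge $e$, \eqref{eq:final} holds for $\omega'$ with
the factor at $e$ replaced by $n\E[y^j;\,k\le y^2\le\Theta]$. By
\eqref{eq:moments} this is at most $Ck^2/n$. If $j=2$, the exponent of $\eps$ is
unchanged. If $j=4$, it becomes $\Gamma-1\ge\Gamma/2\ge D/42$, because
$\Gamma\ge\chi+f\ge2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aek} J.~Alt, L.~Erd\H os and T.~Kr\"uger.
Spectral radius of random matrices with independent entries. arXiv:1907.13631.

\bibitem{abp} A.~Auffinger, G.~Ben Arous and S.~P\'ech\'e.
Poisson convergence for the largest eigenvalues of heavy tailed random matrices.
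\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009).

\bibitem{vbe} B.~von Bahr and C.-G.~Esseen.
Inequalities for the $r$th absolute moment of a sum of random variables,
$1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965).

\bibitem{bsy} Z.~D.~Bai, J.~W.~Silverstein and Y.~Q.~Yin.
A note on the largest eigenvalue of a large dimensional sample covariance matrix.
\emph{J. Multivariate Anal.} 26 (1988).

\bibitem{by} Z.~D.~Bai and Y.~Q.~Yin.
Limiting behavior of the norm of products of random matrices and two problems of
Geman--Hwang. \emph{Probab. Theory Related Fields} 73 (1986).

\bibitem{bordenave} C.~Bordenave.
A new proof of Friedman's second eigenvalue theorem and its extension to random
lifts. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53 (2020).

\bibitem{bcct} C.~Bordenave, P.~Caputo, D.~Chafa\"\i\ and K.~Tikhomirov.
On the spectral radius of a random matrix: an upper bound without fourth moment.
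\emph{Ann. Probab.} 46 (2018).

\bibitem{bcg} C.~Bordenave, D.~Chafa\"\i\ and D.~Garc\'\i a-Zelada.
Convergence of the spectral radius of a random matrix through its characteristic
polynomial. arXiv:2012.05602.

\bibitem{diaconu} S.~Diaconu.
More limiting distributions for eigenvalues of Wigner matrices.
\emph{Ann. Probab.} 51 (2023).

\bibitem{fs} O.~N.~Feldheim and S.~Sodin.
A universality result for the smallest eigenvalues of certain sample covariance
matrices. \emph{Geom. Funct. Anal.} 20 (2010).

\bibitem{fk} Z.~F\"uredi and J.~Koml\'os.
The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1 (1981).

\bibitem{goe} \emph{GOE edge universality for products of real Ginibre matrices.}
Preprint, arXiv:2612.38259.

\bibitem{han} Y.~Han.
Spectral radius concentration for inhomogeneous random matrices with independent
entries. arXiv:2501.01079.

\bibitem{larsen} F.~Larsen.
Powers of $R$-diagonal elements. \emph{J. Operator Theory} 47 (2002).

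\bibitem{lww} D.-Z.~Liu, D.~Wang and Y.~Wang.
Lyapunov exponent, universality and phase transition for products of random
matrices. arXiv:1810.00433.

\bibitem{oravecz} F.~Oravecz.
On the powers of Voiculescu's circular element. \emph{Studia Math.} 145 (2001).

\bibitem{rider} B.~Rider.
A limit theorem at the edge of a non-Hermitian random matrix ensemble.
\emph{J. Phys. A} 36 (2003).

\bibitem{sd} M.~Seleznova and N.~D\"ornemann.
Large powers of Ginibre matrices: singular-value statistics via eigenvalue
traces. arXiv:2611.41087.

\bibitem{xcz} Y.~Xiang, K.~Chen and Z.~Zhang.
Universality for products of random matrices with i.i.d.\ entries and the
Fuss--Catalan number. arXiv preprint, June 2026.

\end{thebibliography}

\end{document}
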